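\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}

\title{An Elementary Convergence Proof for Online Sample Based Mode Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mode of an unknown density can be estimated from streaming samples by regularized stochastic gradient ascent. The main theorem of Kamanchi, Diddigi, Prabuchandran and Bhatnagar states that these estimates converge almost surely to the asymptotically stable equilibria of an ordinary differential equation (ODE). We give a short, self-contained analysis that uses no ODE approximation, upcrossing argument or invariant manifold. The estimates always converge to the set of equilibria, because the cube of the gradient norm has summable increments. They converge to an asymptotically stable equilibrium under a nondegeneracy condition, which holds for almost every translate of any density. Some condition is unavoidable: we prove that the theorem, read literally, fails for a normal density.
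\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} mode tells us where a distribution is most concentrated. Its estimation by kernels goes back to \cite{parzen}, and a recursive estimator is studied in \cite{tsybakov}. In \cite{source}, Kamanchi \emph{et al.} propose a recursion with a fixed bandwidth and a quadratic regularizer. Their main result, Theorem 3, asserts almost sure convergence to the set $\bar H$ of asymptotically stable equilibria of an associated ODE. The aim of this note is a simpler proof.

The statement needs a correction first. Its proof rests on a stability theorem and a convergence theorem from \cite{borkar}. These give convergence to an internally chain transitive invariant set, and any equilibrium, stable or not, is such a set. The argument therefore yields the printed conclusion only when every equilibrium lies in $\bar H$. We prove convergence to the equilibria with no added hypothesis, which covers that case. We then prove the printed conclusion in the presence of isolated, linearly unstable equilibria as well. Finally, we show that it is false without any restriction.

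Earlier techniques that apply here fall into two groups. The first shows that the gradient tends to zero, starting from the summability of its squared norm against the step sizes. In \cite{bottou}, the proof is completed by a further application of quasi-martingale convergence. In \cite{bt}, it is completed by ruling out repeated crossings between two levels. The shortest version known to us is in \cite{orabona}, which uses a lemma on sequences of the kind found in \cite{ais}. A recent use of the crossing argument is in \cite{kar}.

The second group excludes unstable limits. In \cite{pemantle90,bd,rt}, the noise is shown to drive the iterates away from an invariant manifold. In \cite{lee,mb}, for deterministic methods, the starting points attracted to a saddle are shown to form a null set.

The work nearest to our treatment of unstable limits is \cite{qiu}, which carries the null set approach over to general stochastic recursions. There the samples are frozen, the fluctuations of the Jacobian are removed by a change of variables, and a Lyapunov--Perron construction places the trapped points on a Lipschitz graph. We use the first two of these steps. The simplifications in this note are as follows.

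\begin{itemize}
\item Boundedness of the estimates follows from the triangle inequality, with no stability theorem.
\item Expanding a cube replaces both the ODE method and the crossing argument. Convergence to the equilibria then needs no martingale convergence theorem.
\item One inequality for a quadratic form replaces the Lyapunov--Perron construction. The initial estimate need not be random.
\end{itemize}

Two further ideas are borrowed. Comparing two runs that start apart along an unstable eigenvector comes from \cite{jin}. Indefinite quadratic forms are the classical tool of Lyapunov and Chetaev for proving instability \cite[Ch.~4]{khalil}.

\section{Background and Preliminaries}

Let $X,X_1,X_2,\ldots$ be independent random vectors in $\R^p$ with a common density $f$. We need no smoothness, unimodality or moment condition on $f$. Vectors carry the Euclidean norm and matrices the operator norm. Convergence to a set means that the distance to it tends to zero.

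\subsection{Assumptions}

The step sizes $a_n$ and the kernel $K:\R^p\to\R$ are as follows.
\begin{itemize}
\item[\textbf{A1.}] The $a_n$ are positive constants with $\sum_n a_n=\infty$ and $\sum_n a_n^2<\infty$.
\item[\textbf{A2.}] $K$ is $C^3$ and is bounded together with its derivatives of order at most three. Its Hessian is invertible almost everywhere.
\end{itemize}

A1 is the step size condition of \cite{source}, and every kernel listed there satisfies A2. For the Gaussian kernel, which is the one analyzed there, $\nabla^2K(x)=K(x)(xx^T-I)$ is singular only when $\|x\|=1$. The Cauchy and Fej\'er kernels are multiples of the Fourier transforms of $e^{-|t|}$ and $(2-|t|)_+$. Hence they are real analytic with bounded derivatives, and their second derivatives have isolated zeros.

\subsection{Kernel Smoothing}

Fix $\e>0$ and put $K_\e(x)=\e^{-p}K(x/\e)$ and
\[
f_\e(x)=(f*K_\e)(x)=\E[K_\e(x-X)].
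\]
By A2 and dominated convergence, $f_\e$ is $C^3$ and may be differentiated under the expectation. In particular, $f_\e$ and its Hessian are bounded, and
\[
\|\nabla f_\e(x)\|\le B:=\sup_y\|\nabla K_\e(y)\|.
\]

\section{Motivation and Algorithm}

Fix $\lambda>0$. The method of \cite{source} climbs the smoothed and regularized density
\[
g(x)=f_\e(x)-\tfrac{\lambda}{2}\|x\|^2,
\]
using one sample for each step:
\begin{equation}\label{alg}
\begin{split}
d_{n+1}&=\nabla K_\e(m_n-X_{n+1})-\lambda m_n,\\
m_{n+1}&=m_n+a_nd_{n+1}.
\end{split}
\end{equation}
The initial estimate $m_0$ is any fixed vector. A random $m_0$ independent of the samples is handled by conditioning on it. Since $X_{n+1}$ is independent of $\F_n=\sigma(X_1,\ldots,X_n)$,
\begin{equation}\label{mean}
\E[d_{n+1}\mid\F_n]=\nabla g(m_n).
\end{equation}

The associated ODE is $\dot x=\nabla g(x)=\nabla f_\e(x)-\lambda x$. We write $Z=\{x:\nabla g(x)=0\}$ for its equilibria and $\bar H\subseteq Z$ for the asymptotically stable ones. The set $Z$ is compact, as it is closed and its points satisfy $\lambda\|x\|\le B$. Also, $g$ is bounded above and $L:=\sup_x\|\nabla^2g(x)\|$ is finite.

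\section{Convergence Analysis}

The first two propositions replace the whole argument of \cite{source}, including the theorems that it imports.

\begin{proposition}\label{bounded}
There is a constant $R$ such that $\|m_n\|\le R$ for all $n$ and all values of the samples.
\end{proposition}
\begin{IEEEproof}
By \eqref{alg},
\[
\|m_{n+1}\|\le|1-\lambda a_n|\,\|m_n\|+a_nB.
\]
Choose $k$ with $\lambda a_n\le1$ for all $n\ge k$. The inequality gives a constant $R\ge B/\lambda$ that bounds $\|m_0\|,\ldots,\|m_k\|$. The bound persists by induction, since $(1-\lambda a_n)R+a_nB\le R$.
\end{IEEEproof}

\begin{proposition}\label{gradient}
$\nabla g(m_n)\to0$ almost surely.
\end{proposition}
\begin{IEEEproof}
Put $u_n=\|\nabla g(m_n)\|$. Both $u_n$ and $\|d_{n+1}\|$ are at most $C:=B+\lambda R$. Taylor's formula and \eqref{mean} give the standard ascent inequality
\[
\E[g(m_{n+1})]\ge\E[g(m_n)]+a_n\E[u_n^2]-\tfrac12LC^2a_n^2.
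\]
Sum over $n$. As $g$ is bounded above, $\E[\sum_na_nu_n^2]<\infty$. Hence $\sum_na_nu_n^2<\infty$ almost surely. Fix such an outcome.

We have $|u_{n+1}-u_n|\le b_n:=LCa_n$. Expanding the cube,
\[
|u_{n+1}^3-u_n^3|\le3b_nu_n^2+3Cb_n^2+b_n^3.
\]
The right side is summable, so $u_n^3$ converges, and so does $u_n$. The limit is zero because $\sum_na_nu_n^2<\infty=\sum_na_n$.
\end{IEEEproof}

The next two results are needed only when $Z\ne\bar H$. The first applies a standard fact about null sets \cite{ponomarev}, whose proof we include.

\begin{lemma}\label{density}
For every $n\ge1$, $m_n$ has a density.
\end{lemma}
\begin{IEEEproof}
By A2 and the inverse function theorem, almost all of $\R^p$ is covered by countably many open sets on each of which $\nabla K_\e$ is a diffeomorphism. So preimages of null sets under $\nabla K_\e$ are null. Given $m_{n-1}$, the vector $m_{n-1}-X_n$ has a density. Therefore so does its image under $\nabla K_\e$, and by \eqref{alg} so does $m_n$.
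\end{IEEEproof}

\begin{proposition}\label{avoid}
If $A=\nabla^2g(z)$ has a positive eigenvalue, then $\Prob(m_n\to z)=0$.
\end{proposition}
\begin{IEEEproof}
Let $Ae=\alpha e$ with $\alpha>0$ and $\|e\|=1$. Pick $c\in(0,\alpha)$ such that $G=A-cI$ is invertible, and put $Q(v)=v^TGv$. The matrices
\[
A_n=\nabla^2K_\e(z-X_{n+1})-\lambda I
\]
are independent and uniformly bounded, with mean $A$. A series of independent centered terms with summable variances converges almost surely. Hence, almost surely,
\[
S_n:=\sum_{j\ge n}a_j(A_j-A)\longrightarrow0.
\]

Let $U$ be the closed ball about $z$ of a small radius $r\le1/2$. The constants in $O(\cdot)$ below depend only on $K_\e,\lambda,A$ and $c$, and so does the choice of $r$. Fix $k\ge1$ with $a_n\le r$ for all $n\ge k$. It suffices to show, for each such $k$, that
\begin{equation}\label{trap}
\Prob\big(\|S_n\|\le r\text{ and }m_n\in U\text{ for all }n\ge k\big)=0.
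\end{equation}
Freeze values of $X_{k+1},X_{k+2},\ldots$ for which $\|S_n\|\le r$ for all $n\ge k$. Let $W$ be the closed set of points from which \eqref{alg}, started at time $k$ with these samples, stays in $U$ forever. We claim that each line parallel to $e$ meets $W$ at most once.

Otherwise there are two runs in $U$ whose difference $\delta_n$ starts at $\delta_k=te$ with $t\ne0$. Since $\nabla^2K_\e$ is Lipschitz, subtracting their updates gives
\[
\delta_{n+1}=\big(I+a_nA_n+O(ra_n)\big)\delta_n.
\]
Put $v_n=(I+S_n)\delta_n$, so that $\delta_n=(I+O(r))v_n$. From $S_{n+1}+a_nA_n=S_n+a_nA$ we get
\begin{align*}
v_{n+1}&=\big(I+S_n+a_nA+O(ra_n)\big)\delta_n\\
&=\big(I+a_nA+O(ra_n)\big)v_n.
\end{align*}
As $G$ is symmetric, $GA=cG+G^2$ and $a_n\le r$, it follows that
\begin{align*}
Q(v_{n+1})={}&(1+2ca_n)Q(v_n)\\
&+a_n\big(2\|Gv_n\|^2+O(r)\|v_n\|^2\big).
\end{align*}
For small $r$ the last term is nonnegative, because $G$ is invertible, and $Q(v_k)=t^2(\alpha-c+O(r))>0$. Then $Q(v_n)\to\infty$ by A1. This contradicts $\|v_n\|\le3r$ and proves the claim.

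By Fubini's theorem, $W$ is Lebesgue null. The vector $m_k$ is independent of the frozen samples and has a density by Lemma~\ref{density}. It therefore lies in $W$ with conditional probability zero, which gives \eqref{trap}.
\end{IEEEproof}

We can now state the main theorem in its corrected form.

\begin{theorem}\label{main}
Assume A1 and A2, and let $\e>0$, $\lambda>0$ and $m_0$ be arbitrary.
\begin{itemize}
\item[(a)] The estimates \eqref{alg} are bounded and $m_n\to Z$ almost surely. In particular, $m_n\to\bar H$ almost surely if $Z=\bar H$.
\item[(b)] Suppose that each point of $Z\setminus\bar H$ is an isolated equilibrium at which $\nabla^2g$ has a positive eigenvalue. Then $m_n$ converges almost surely to a point of $\bar H$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) The sequence is bounded by Proposition~\ref{bounded}. By Proposition~\ref{gradient}, almost surely all its limit points lie in $Z$.

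(b) A point of $\bar H$ attracts a neighborhood, so it too is an isolated equilibrium. The compact set $Z$ is thus finite. Since $m_n\to Z$ and $\|m_{n+1}-m_n\|\le Ca_n\to0$, the sequence converges almost surely to a single point of $Z$. Proposition~\ref{avoid} excludes each point of $Z\setminus\bar H$.
\end{IEEEproof}

\begin{remark}
Part (a) contains the conclusion that the ODE method supplies. The limit set of a bounded sequence with vanishing increments is compact and connected, and a compact connected set of equilibria is invariant and internally chain transitive. Part (a) uses neither the third derivatives of $K$ nor the invertibility of its Hessian.
\end{remark}

\section{Examples}

In this section we show that the hypothesis of Theorem~\ref{main}(b) typically holds, and that it cannot be dropped.

\begin{corollary}
Assume A1 and A2, and fix $f$, $\e$ and $\lambda$. For almost every $b\in\R^p$, the estimates computed from samples of $f(\cdot-b)$ converge almost surely to a point of the corresponding set $\bar H$.
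\end{corollary}
\begin{IEEEproof}
The point $y+b$ is an equilibrium for the translated density exactly when $\nabla g(y)=\lambda b$, and the Hessian there is $\nabla^2g(y)$. By Sard's theorem \cite{sard}, the critical values of a $C^1$ map from $\R^p$ to $\R^p$ form a null set. Applied to $\nabla g$, this shows that for almost every $b$ all these Hessians are invertible. Every equilibrium is then isolated. Its Hessian either has a positive eigenvalue or is negative definite, and in the latter case the equilibrium is asymptotically stable. So Theorem~\ref{main}(b) applies.
\end{IEEEproof}

The next example satisfies every assumption of \cite{source}. It uses the kernel and step sizes analyzed there, and allows the values $\e=1$ and $\lambda=10^{-5}$ of the experiments there. The mechanism is an equilibrium that attracts from one side only, as studied for urn processes in \cite{pemantle91}.

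\begin{proposition}
Let $p=1$, let $K$ be Gaussian, and let $a_0=1$ and $a_n=1/n$ for $n\ge1$. For any $\e\in(0,1]$ and $\lambda\in(0,1/20]$, there are a normal density $f$ of variance one and an initial estimate $m_0$ such that $\Prob(m_n\to\bar H)\le1/2$.
\end{proposition}
\begin{IEEEproof}
Let $\phi$ be the centered normal density of variance $s^2=1+\e^2$. On $(-\infty,-\sqrt3s)$ we have $\phi'''>0$, and $\phi''$ increases from $0$ to $2e^{-3/2}/(\sqrt{2\pi}s^3)>1/20$. Choose $t$ in this interval with $\phi''(t)=\lambda$. Put $z=\phi'(t)/\lambda>0$, and let $f$ have mean $\mu=z-t$. Then
\[
g'(x)=\phi'(x-\mu)-\lambda x,\qquad g'(z)=g''(z)=0.
\]
The function $g'$ is strictly convex on $J=(-\infty,\mu-\sqrt3s)$, which contains $z$. So $g'>0$ on $J\setminus\{z\}$. Thus $z$ is the only equilibrium in $J$, and it repels the points just to its right. Hence $\bar H\cap J=\emptyset$. It suffices to show that, with probability at least $1/2$, $y_n:=z-m_n$ is positive for all $n$.

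The martingale differences $N_{n+1}=d_{n+1}-g'(m_n)$ are bounded by $2B$. The martingale
\[
M_n=\sum_{j=1}^{n-1}\frac{(j+1)^{1/4}}{j}N_{j+1}
\]
is therefore bounded in $L^2$, uniformly in $m_0$. By Doob's maximal inequality, there is a constant $\Lambda$, independent of $m_0$, such that $\sup_n|M_n|\le\Lambda$ with probability at least $1/2$.

Choose $\eta>0$ such that $g'(z-y)\le y/8$ for $0<y<\eta$. If $n\ge1$ and $0<y_n<\eta$, then
\[
y_{n+1}\ge\Big(1-\frac1{8n}\Big)y_n-\frac{N_{n+1}}{n}.
\]
Since $(n+1)(1-\frac1{8n})^4\ge(n+1)(1-\frac1{2n})\ge n$, for such $n$ we have
\begin{equation}\label{near}
(n+1)^{1/4}y_{n+1}+M_{n+1}\ge n^{1/4}y_n+M_n.
\end{equation}
Moreover, \eqref{alg} and $z>0$ give, for every $n$,
\begin{equation}\label{far}
y_{n+1}\ge(1-\lambda a_n)y_n-a_nB.
\end{equation}
Fix $n_0$ with $(\lambda\eta+B)/n_0\le\eta/2$ and $n_0^{1/4}\eta>4\Lambda$. By \eqref{far}, we can take $m_0$ so negative that $y_0,\ldots,y_{n_0}\ge\eta$ for all values of the samples.

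Suppose that $\sup_n|M_n|\le\Lambda$ and that $l$ is the first index with $y_l\le0$. Let $k$ be the last index before $l$ with $y_k\ge\eta$. Then $k\ge n_0$, so $y_{k+1}\ge\eta/2$ by \eqref{far}. Applying \eqref{near} for $k<n<l$ yields
\[
l^{1/4}y_l\ge(k+1)^{1/4}\eta/2-2\Lambda>0,
\]
a contradiction.
\end{IEEEproof}

\section{Conclusions and Future Work}

Convergence of the online mode estimates to the equilibria follows from the triangle inequality, Taylor's formula and the expansion of a cube. A comparison of two runs then gives convergence to an asymptotically stable equilibrium under a generic condition. The unrestricted statement fails even for normal samples. It would be interesting to extend the comparison of two runs to degenerate equilibria and to determine which of them can occur as limits.

\end{document}
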